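# Solving the split equality common fixed point problem with finitely many coordinates at each step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split equality common fixed point problem in $\ell^2$ for infinite families of demicontractive mappings with the usual demiclosedness property, when only finitely many coordinates of the data can be read at each step. We give a necessary and sufficient condition on the tail of the viscosity solution for a truncated form of the algorithm of Hanjing and Suantai to converge on all problems with that solution. We then show that some deterministic method of this finite kind finds the viscosity solution whenever it lies in a prescribed set $K_1\times K_2$ if and only if $K_1$ and $K_2$ are covered by countably many compact sets. Metric projections are an exception. For them, if the row norms of the coupling operator are known, we give a strongly convergent algorithm that needs no information on the solution. No such algorithm exists if the row norms are withheld or if one unspecified projection may be under-relaxed.

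*2020 Mathematics Subject Classification.* 47H09, 47J25, 65J15, 90C25.

*Key words and phrases.* Split equality problem, demicontractive mappings, Galerkin truncation, $\sigma$-compact set, strong convergence.

## 1. Introduction

Split problems model inverse problems in which constraints in different spaces are linked by linear operators, as in radiation therapy planning [4]. Let $X_1,X_2,X_3$ be real Hilbert spaces and let $A:X_1\to X_3$, $B:X_2\to X_3$ be bounded linear operators. Given mappings $S_i$ on $X_1$ and $T_i$ on $X_2$, the *split equality common fixed point problem* asks for a point of
$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^\infty Fix(S_i)\times\bigcap_{i=1}^\infty Fix(T_i): Ax=By\Big\}.\tag{1.1}$$
Moudafi and Al-Shemas [10] treated one mapping in each space. Eslamian [6] gave a strongly convergent algorithm for infinite families of demicontractive mappings, which sums a series over each family at every step.

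In 2018, Hanjing and Suantai [8] asked whether these series can be avoided. They proved strong convergence of the following algorithm, in which $f_1,f_2$ are contractions and we have renamed the weights:
$$\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),& w_n=y_n+\gamma_nB^*(Ax_n-By_n),\\
u_n=z_n+\sum_{i=1}^na_{n,i}(S_iz_n-z_n),& v_n=w_n+\sum_{i=1}^nb_{n,i}(T_iw_n-w_n),\\
x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)u_n,& y_{n+1}=\theta_nf_2(y_n)+(1-\theta_n)v_n.
\end{cases}\tag{1.2}$$
In infinite dimensions, however, (1.2) still contains series. Each vector $S_iz_n$ is the sum of its expansion in a basis, and a partial sum does not reveal how large the remainder is.

**Question.** Can these remaining series also be replaced by finite sums, in (1.2) or in any other algorithm, without losing convergence?

Regularization has long been combined with Galerkin's method for monotone operators (see [5]). Neumann [11] classified the computational difficulty of finding fixed points of nonexpansive mappings, in a model where values are available to any prescribed accuracy in norm, so that our difficulty does not arise. The closest work is that of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [3]. They showed that a general invertible infinite linear system cannot be solved by a single limit of computations on finitely many entries, although it can when the off-diagonal decay is known. An unconditional positive answer is therefore not to be expected. We determine exactly what must be known about the solution, and we find that metric projections behave differently from other demicontractive mappings.

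Theorem 3.1 gives the exact convergence condition for the truncation of (1.2). Theorem 3.2 shows that, when the solution is only known to lie in a set $K_1\times K_2$, a suitable truncation succeeds whenever any deterministic finite method does. This happens exactly when both sets are covered by countably many compact sets. Theorem 3.3 removes all assumptions on the solution for metric projections with known row norms, and Theorem 3.4 shows that both of these hypotheses are needed.

We use the following notation.

(i) $X_1=X_2=X_3=\ell^2$, with standard basis $(e_j)$, and $x^{(j)}=\langle x,e_j\rangle$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

(ii) $P_m$ is the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_m\}$, and $Q_m=I-P_m$. Both act componentwise on $H=X_1\times X_2$.

(iii) $G(x,y)=Ax-By$ and $f(x,y)=(f_1(x),f_2(y))$. The metric projection onto $C$ is $\Pi_C$.

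## 2. Preliminaries

**Definition 2.1.** Let $k\in[0,1)$. A mapping $S$ with $Fix(S)\ne\emptyset$ is *$k$-demicontractive* if $\|Sz-q\|^2\le\|z-q\|^2+k\|Sz-z\|^2$ for all $z$ and all $q\in Fix(S)$. Equivalently,
$$2\langle z-q,Sz-z\rangle\le-(1-k)\|Sz-z\|^2.\tag{2.1}$$
The mapping $S-I$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $Sz_n-z_n\to0$ imply $Sz=z$.

A nonexpansive mapping with a fixed point has both properties, for every $k$. By (2.1), $Fix(S)$ is closed and convex. We fix $k_1,k_2\in[0,1)$ and $\Lambda>0$ throughout.

**Definition 2.2.** A *problem* $\mathcal P$ consists of:

- operators $A,B$ with $\|A\|^2+\|B\|^2\le\Lambda$;
- $k_1$-demicontractive mappings $S_i$ and $k_2$-demicontractive mappings $T_i$, with $S_i-I$ and $T_i-I$ demiclosed at zero;
- contractions $f_1,f_2$.

We require $\Omega\ne\emptyset$. The *viscosity solution* is the unique fixed point $p$ of $\Pi_\Omega\circ f$. It is the point of $\Omega$ with
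$$\langle f(p)-p,q-p\rangle\le0\qquad\text{for all }q\in\Omega.\tag{2.2}$$

The next definition adapts the general algorithms of [3].

**Definition 2.3.** Two problems *agree at level $m$* if the composition $P_mUP_m$ is the same in both for $U=A,B,f_1,f_2,S_1,\dots,S_m,T_1,\dots,T_m$. A *finite method* on a class of problems is a sequence of maps $\Gamma_n$ from the class to $H$ with the following property. For every $n$ and $\mathcal P$ there is an $m$, called a *level* of $\Gamma_n$ at $\mathcal P$, such that $\Gamma_n(\mathcal P')=\Gamma_n(\mathcal P)$ for every $\mathcal P'$ in the class that agrees with $\mathcal P$ at level $m$.

**Remark 2.1.** Call a number $\langle Ux,e_j\rangle$, with $U$ one of the data and $x$ finitely supported, a *reading*. Any deterministic procedure that produces each iterate after finitely many readings is a finite method. The readings may be exact and adaptively chosen, and the computation is unrestricted. Any integer larger than a level is again a level.

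**Lemma 2.1** ([13]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\mu_n)s_n+\delta_n$, where $\mu_n\in(0,1)$ and $\sum\mu_n=\infty$. If $\limsup\delta_n/\mu_n\le0$ or $\sum|\delta_n|<\infty$, then $s_n\to0$.*

For a proper lower semicontinuous convex function $\varphi$ on $H$, let $J_\varphi v$ be the minimizer of $\varphi+\frac12\|\cdot-v\|^2$. The mapping $J_\varphi$ is nonexpansive [2]. The following fact is standard.

**Lemma 2.2.** *If continuous convex functions $\varphi_n$ increase pointwise to a proper function $\varphi$, then $J_{\varphi_n}v\to J_\varphi v$ for every $v$.*

*Proof.* Add $\frac12\|\cdot-v\|^2$ to $\varphi_n$ and $\varphi$ to obtain $\Phi_n$ and $\Phi$. Put $v_n=J_{\varphi_n}v$ and $\mu_n=\Phi_n(v_n)$. The numbers $\mu_n$ increase and are at most $\min\Phi$. Strong convexity gives $\frac12\|v_n-v_k\|^2\le\mu_n-\mu_k$ for $n\ge k$, so $v_n$ converges to some $\bar v$. Then $\Phi_k(\bar v)\le\min\Phi$ for all $k$, so $\bar v=J_\varphi v$. ∎

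## 3. Main results

We begin with an estimate for one truncated step. Its error term involves the tail of the fixed point, and not the unread tails of the vectors $S_iz$.

**Lemma 3.1.** *Let $S_1,\dots,S_n$ be $k$-demicontractive with a common fixed point $q$. Let $a_i\ge0$ and $\sum_ia_i\le1-k-\delta$, where $\delta>0$. If $z=P_mz$, then*
$$\Big\|z+\sum_{i=1}^na_i(P_mS_iz-z)-q\Big\|^2\le\|z-q\|^2-\frac\delta2\sum_{i=1}^na_i\|S_iz-z\|^2+\frac2\delta\|Q_mq\|^2.$$

*Proof.* Put $r_i=\|S_iz-z\|$ and $d_i=P_m(S_iz-z)$. Since $Q_mz=0$, (2.1) gives
$$2\langle z-q,d_i\rangle=2\langle z-q,S_iz-z\rangle+2\langle Q_mq,S_iz-z\rangle\le-(1-k)r_i^2+2r_i\|Q_mq\|.$$
Also $\|\sum a_id_i\|^2\le(1-k-\delta)\sum a_ir_i^2$. So the left side of the assertion is at most
$$\|z-q\|^2+\sum_ia_i\big(-\delta r_i^2+2r_i\|Q_mq\|\big).$$
Now use $2r_i\|Q_mq\|\le\frac\delta2r_i^2+\frac2\delta\|Q_mq\|^2$ and $\sum a_i\le1$. ∎

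Let $(m_n)$ be a nondecreasing sequence of positive integers tending to infinity. Put $A_n=P_{m_n}AP_{m_n}$ and $B_n=P_{m_n}BP_{m_n}$. Starting from $(x_1,y_1)\in P_{m_1}H$, define
$$\begin{cases}
z_n=x_n-\gamma_nA_n^*(A_nx_n-B_ny_n),\\
u_n=z_n+\sum_{i=1}^na_{n,i}(P_{m_n}S_iz_n-z_n),\\
x_{n+1}=\theta_nP_{m_n}f_1(x_n)+(1-\theta_n)u_n,\\
w_n=y_n+\gamma_nB_n^*(A_nx_n-B_ny_n),\\
v_n=w_n+\sum_{i=1}^nb_{n,i}(P_{m_n}T_iw_n-w_n),\\
y_{n+1}=\theta_nP_{m_n}f_2(y_n)+(1-\theta_n)v_n.
\end{cases}\tag{3.1}$$
Every sum here is finite, and $x_n,y_n,z_n,w_n$ lie in the range of $P_{m_n}$. We assume the following conditions, which correspond to those of [8]:

(C1) $a_{n,i},b_{n,i}\ge0$, $\ \sup_n\sum_ia_{n,i}<1-k_1$ and $\sup_n\sum_ib_{n,i}<1-k_2$;

(C2) $\liminf_na_{n,i}>0$ and $\liminf_nb_{n,i}>0$ for every $i$;

(C3) $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$;

(C4) $0<\inf\gamma_n\le\sup\gamma_n<2/\Lambda$.

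**Theorem 3.1.** *Assume (C1)–(C4), let $p=(x^*,y^*)\in H$, and define*
$$t_1=0,\qquad t_{n+1}=(1-\theta_n)t_n+\|Q_{m_n}p\|^2.\tag{3.2}$$
*The following are equivalent.*

(i) $t_n\to0$.

(ii) *For every problem with viscosity solution $p$ and every starting point, the sequence (3.1) converges strongly to $p$.*

(iii) *For some starting point, (3.1) converges weakly to $p$ on the problem with $A=B=0$, $f\equiv p$, $S_i=\Pi_{\mathbb Rx^*}$ and $T_i=\Pi_{\mathbb Ry^*}$.*

*Proof.* (i)⇒(ii). Write $\xi_n=(x_n,y_n)$, $\eta_n=(z_n,w_n)$ and $\zeta_n=(u_n,v_n)$. Put $\kappa_n=\|\xi_n-p\|^2$, $\tau_n=\|Q_{m_n}p\|$ and $G_n=P_{m_n}GP_{m_n}$.

Since $Gp=0$, we have $G_np=-P_{m_n}GQ_{m_n}p$, so $\|G_np\|\le\sqrt\Lambda\,\tau_n$. From $\eta_n=\xi_n-\gamma_nG_n^*G_n\xi_n$ we get
$$\|\eta_n-p\|^2\le\kappa_n-\gamma_n(2-\gamma_n\Lambda)\|G_n\xi_n\|^2+2\gamma_n\sqrt\Lambda\,\tau_n\|G_n\xi_n\|.$$
By (C4), Young's inequality, (C1) and Lemma 3.1, there are $c,C>0$ such that
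$$\|\zeta_n-p\|^2\le\kappa_n-cD_n+C\tau_n^2,\tag{3.3}$$
where
$$D_n=\|G_n\xi_n\|^2+\sum_{i=1}^na_{n,i}\|S_iz_n-z_n\|^2+\sum_{i=1}^nb_{n,i}\|T_iw_n-w_n\|^2.$$

Let $\rho<1$ be a Lipschitz constant of $f$. Put $\lambda=1-\rho^2$ and $s_n=\kappa_n-Ct_n$. For some constant $C'$,
$$\|P_{m_n}f(\xi_n)-p\|^2\le\big(\rho\sqrt{\kappa_n}+\|f(p)\|+\|p\|\big)^2\le(1-\lambda/2)\kappa_n+C'.$$
Convexity of $\|\cdot\|^2$, (3.3) and (3.2) now give
$$s_{n+1}\le(1-\lambda\theta_n/2)s_n+\theta_n(C'+Ct_n).$$
Thus $(s_n)$ is bounded above, and $(\xi_n)$ is bounded.

Put $g_n=P_{m_n}f(p)-p$, so that $g_n\to f(p)-p$ and
$$\xi_{n+1}-p=\big[\theta_nP_{m_n}(f(\xi_n)-f(p))+(1-\theta_n)(\zeta_n-p)\big]+\theta_ng_n.$$
Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity, (3.3) and (3.2). With $c'=c\inf_n(1-\theta_n)>0$, we obtain
$$s_{n+1}\le(1-\lambda\theta_n)s_n+\theta_n\sigma_n,\qquad\sigma_n=2\langle g_n,\xi_{n+1}-p\rangle+Ct_n-c'D_n/\theta_n.\tag{3.4}$$

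We claim that $\limsup\sigma_n\le0$. Otherwise $\sigma_n\ge\varepsilon>0$ along a subsequence on which $\xi_n\rightharpoonup\bar\xi$. Along it, $D_n=O(\theta_n)\to0$. Hence $\eta_n-\xi_n$, $\zeta_n-\eta_n$ and $\xi_{n+1}-\zeta_n$ tend to zero.

By (C2) and demiclosedness, the components of $\bar\xi$ are fixed by all $S_i$ and all $T_i$, respectively. Since $P_{m_n}G\xi_n\to0$ and $m_n\to\infty$, every coordinate of $G\bar\xi$ vanishes. So $\bar\xi\in\Omega$, and $\varepsilon\le2\langle f(p)-p,\bar\xi-p\rangle$ contradicts (2.2).

Taking positive parts in (3.4) and using Lemma 2.1, we get $\max\{s_n,0\}\to0$. Therefore $\kappa_n\to0$.

(ii)⇒(iii). The problem in (iii) has viscosity solution $p$.

(iii)⇒(i). Write $t_n=t_n'+t_n''$, where the two terms solve (3.2) for $x^*$ and for $y^*$. By symmetry it suffices to show $t_n'\to0$, and we may assume $x^*\ne0$. Put
$$r_n=\frac{\langle x_n,x^*\rangle}{\|x^*\|^2},\qquad\varepsilon_n=\frac{\|Q_{m_n}x^*\|^2}{\|x^*\|^2},\qquad a_n=\sum_ia_{n,i}.$$
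Then $S_iz_n=r_nx^*$, and (3.1) gives
$$r_{n+1}=\theta_n(1-\varepsilon_n)+(1-\theta_n)(1-a_n\varepsilon_n)r_n.\tag{3.5}$$
By (iii), $r_n\to1$. By (C2) there is $c>0$ with $(1-\theta_n)a_nr_n\ge c$ for large $n$. For these $n$,
$$1-r_{n+1}\ge(1-\theta_n)(1-r_n)+c\varepsilon_n.$$
So $h_n=1-r_n-ct_n'/\|x^*\|^2$ satisfies $h_{n+1}\ge(1-\theta_n)h_n$. By (C3), $\liminf h_n\ge0$, and hence $t_n'\to0$. ∎

**Remark 3.1.** By Lemma 2.1, (i) holds if $\|Q_{m_n}p\|^2=o(\theta_n)$. For $m_n=n$ and $\theta_n=1/(n+1)$ we have
$$t_{n+1}=\frac1{n+1}\sum_{j=1}^n(j+1)\|Q_jp\|^2.$$
Since the tails decrease, (i) is then equivalent to $\|Q_np\|=o(n^{-1/2})$.

The condition of Theorem 3.1 involves the unknown solution. One might hope to avoid it by choosing $m_n$ adaptively, or by using a different algorithm. The next theorem shows that this gains nothing. It holds for arbitrary sets, and its covering argument is modelled on the game characterizations of $\sigma$-compactness of Kechris [9] and Telgársky [12].

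**Theorem 3.2.** *Let $K_1,K_2\subset\ell^2$ be nonempty, and fix parameters satisfying (C1)–(C4). Let $\mathcal K$ be the class of problems whose viscosity solution lies in $K_1\times K_2$. The following are equivalent.*

(a) *Each of $K_1,K_2$ is covered by countably many compact sets.*

(b) *For some $(m_n)$, algorithm (3.1) converges strongly to the viscosity solution of every problem in $\mathcal K$.*

(c) *Some finite method converges coordinatewise to the viscosity solution of every problem in $\mathcal K$ for which $A=B=0$, $f$ is constant, and all $S_i,T_i$ are firmly nonexpansive.*

*Proof.* (a)⇒(b). Cover $K_1\times K_2$ by an increasing sequence of compact sets $L_n$. Choose an increasing sequence $(m_n)$ such that $\|Q_{m_n}q\|^2\le\theta_n/n$ for all $q\in L_n$. Then apply Theorem 3.1 and Remark 3.1.

(b)⇒(c). Algorithm (3.1), started at zero, is a finite method.

(c)⇒(a). By symmetry we treat only $K_1$. Fix $x^\circ\in K_1$ and $y^\circ\in K_2$, and let $\Gamma_n^1$ be the first component of the method.

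*Step 1: a family of problems.* A *constraint* is a pair $(\nu,\beta)\in\ell^2\times\mathbb R$ with $\|\nu\|\le1$ and $\langle\nu,x^\circ\rangle\le\beta$. A point $x$ *satisfies* it if $\langle\nu,x\rangle\le\beta$. The mapping
$$S_{\nu,\beta}\,x=x-\max\{\langle\nu,x\rangle-\beta,0\}\,\nu$$
is the identity if $\nu=0$. Otherwise it is the projection onto the half-space of points satisfying the constraint, relaxed by the factor $\|\nu\|^2$. So it is firmly nonexpansive, and its fixed points are the points satisfying the constraint. Moreover, $P_mS_{\nu,\beta}P_m$ depends only on $P_m\nu$ and $\beta$.

For $u\in\ell^2$ and a finite or infinite list $\omega$ of constraints, define the problem $\mathcal P(u,\omega)$ as follows. Take $A=B=0$, $T_i=I$ and $f\equiv(u,y^\circ)$. Let $S_i$ be the mapping of the $i$th constraint, and let $S_i=I$ beyond the end of the list. The viscosity solution is $(\Pi_Cu,y^\circ)$, where $C$ is the set of points satisfying all the constraints in $\omega$.

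*Step 2: countably many compact sets.* Let $D$ be the set of finitely supported rational vectors, and let $\mathcal C_0$ be the set of constraints in $D\times\mathbb Q$. Put $W_m=\operatorname{span}\{e_1,\dots,e_m,x^\circ\}$. Choose a countable dense subset $D_m$ of $\{h\in W_m^\perp:\|h\|\le\frac12\}$.

Fix $u\in D\setminus\{x^\circ\}$ and put $w=(u-x^\circ)/\|u-x^\circ\|$. Below, $\varepsilon$ ranges over the rationals in $(0,\frac12]$. Let $\mathcal C_u$ be the countable set consisting of $\mathcal C_0$ and all the constraints
$$\big(\varepsilon w+h,\ \varepsilon\langle w,x^\circ\rangle\big),\qquad h\in\textstyle\bigcup_mD_m.$$

Let $\omega$ be a finite list from $\mathcal C_u$, of length $l$. Let $\mathcal D(\omega,\varepsilon)$ be the problem obtained from $\mathcal P(u,\omega)$ by appending the constraint $(\varepsilon w,\varepsilon\langle w,x^\circ\rangle)$. The point $x^\circ$ satisfies all its constraints and is the projection of $u$ onto the last half-space. So its viscosity solution is $(x^\circ,y^\circ)$, and (c) applies to it. Choose $n=n(\omega,\varepsilon)>l$ such that
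$$\big\|P_l\big(\Gamma_n^1(\mathcal D(\omega,\varepsilon))-x^\circ\big)\big\|\le\frac1{l+1},\tag{3.6}$$
where $P_0=0$. Choose also a level $m(\omega,\varepsilon)>l$ of $\Gamma_n$ at $\mathcal D(\omega,\varepsilon)$. Define
$$L(u,\omega)=\big\{x:\operatorname{dist}(x,W_{m(\omega,\varepsilon)})\le2\varepsilon\|x-x^\circ\|\ \text{ for every }\varepsilon\big\}.$$
This set is closed and contains $x^\circ$. Each of its bounded subsets lies arbitrarily close to finite-dimensional subspaces, and is therefore totally bounded. So $L(u,\omega)$ is a countable union of compact sets. There are only countably many pairs $(u,\omega)$.

*Step 3: these sets cover $K_1$.* Suppose that $x\in K_1$ belongs to none of them. Then $x\ne x^\circ$, and we can choose $u\in D$ with $\langle u-x,x^\circ-x\rangle<0$. It follows that $u\ne x^\circ$ and that $x$ is the projection of $u$ onto the segment $[x^\circ,x]$.

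Enumerate as $c_1,c_2,\dots$ the constraints in $\mathcal C_0$ that $x$ satisfies. By strict separation and density, the points satisfying all of them form exactly the segment $[x^\circ,x]$.

We construct finite lists $\omega_0,\omega_1,\dots$ from $\mathcal C_u$, each extending the previous one and each satisfied by $x$. Let $\omega_0$ be empty, and suppose $\omega_r$ is given. Since $x\notin L(u,\omega_r)$, there is $\varepsilon=\varepsilon_r$ such that, with $m=m(\omega_r,\varepsilon)$,
$$\operatorname{dist}(x,W_m)>2\varepsilon\|x-x^\circ\|.$$
Hence some $h\in D_m$ has $\langle h,x\rangle<-\varepsilon\|x-x^\circ\|$, and then
$$\langle\varepsilon w+h,x\rangle<\varepsilon\langle w,x^\circ\rangle.$$
Form $\omega_{r+1}$ from $\omega_r$ by appending first $(\varepsilon w+h,\varepsilon\langle w,x^\circ\rangle)$, then copies of $(0,0)$ until the length is $m$, and finally $c_{r+1}$.

Let $\omega_\infty$ be the resulting infinite list, and put $\mathcal P=\mathcal P(u,\omega_\infty)$. The points satisfying $\omega_\infty$ form $[x^\circ,x]$. So the viscosity solution of $\mathcal P$ is $(x,y^\circ)\in K_1\times K_2$.

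At each stage $P_mh=0$, so $\mathcal P$ agrees with $\mathcal D(\omega_r,\varepsilon_r)$ at level $m(\omega_r,\varepsilon_r)$. Thus (3.6) holds for $\mathcal P$ at $n=n(\omega_r,\varepsilon_r)$, with $l$ the length of $\omega_r$. These lengths tend to infinity. So a subsequence of $\Gamma_n^1(\mathcal P)$ converges coordinatewise to $x^\circ\ne x$, contradicting (c). ∎

**Remark 3.2.** Condition (a) holds for $\{x:\sum_j\lambda_j|x^{(j)}|^2<\infty\}$ whenever $0<\lambda_j\to\infty$. It fails for the unit ball of $\ell^1$. Indeed, by Baire's theorem in $\ell^1$, one of the covering sets would contain $x+\varepsilon e_j$ for all $j$, for some $x$ and $\varepsilon>0$. So a known rate of decay of the solution suffices, while a bound on its $\ell^1$ norm does not.

We now turn to metric projections. Theorem 3.1(iii) shows that (3.1) can fail for them too. But the coordinates of projections of distant points carry more information than (3.1) uses.

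Suppose that $S_i=\Pi_{C_i}$ and $T_i=\Pi_{E_i}$ for closed convex sets $C_i,E_i$. Suppose also that the *row norms* $\|G^*e_l\|$ are known. Then $\Omega$ is the intersection of the sets
$$C_i\times X_2,\qquad X_1\times E_i,\qquad\{\xi:\langle G^*e_l,\xi\rangle=0\}\qquad(i,l\in\mathbb N).$$
For each such set $C$, consider the nonexpansive reflector $V=2\Pi_C-I$. If $\xi$ is finitely supported, $P_mV\xi$ can be computed from finitely many readings and at most one row norm.

Enumerate all triples $(V,\xi,m)$ in which $V$ is one of these reflectors and $\xi=P_m\xi$ has rational coordinates. To the $j$th triple attach the affine function
$$\ell_j(q)=\|P_mV\xi-q\|^2-\|\xi-q\|^2,$$
which depends only on $P_mq$. Outer approximation by half-spaces is familiar (see [1]), but the inequality $\ell_j\le0$ may cut off solutions. The next lemma says that the error does not depend on $\xi$. Its second part reflects the fact that the Fitzpatrick function [7] of the normal cone to $C$ is infinite outside $C$.

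**Lemma 3.2.** *If $q\in\Omega$, then $\ell_j(q)\le\|q\|^2$ for all $j$. If $q\notin\Omega$, then $\sup_j\ell_j(q)=\infty$.*

*Proof.* If $q\in\Omega$, then $\|P_m(V\xi-q)\|\le\|\xi-q\|$. Hence
$$\ell_j(q)=\|P_m(V\xi-q)\|^2+\|Q_mq\|^2-\|\xi-q\|^2\le\|q\|^2.$$
If $q\notin\Omega$, choose one of the sets $C$ with $d=q-\Pi_Cq\ne0$. For $t>0$, the point $\xi=\Pi_Cq+td$ projects to $\Pi_Cq$, so
$$\|V\xi-q\|^2-\|\xi-q\|^2=4t\|d\|^2.$$
Since $V$ is continuous, this value is a limit of values $\ell_j(q)$: approximate $\xi$ by finitely supported rational vectors and take $m$ large. Now let $t\to\infty$. ∎

**Theorem 3.3.** *Let all $S_i,T_i$ be metric projections, and let the row norms of $G$ be known. Starting from $q_1=0$, define*
$$\begin{cases}
R_n=\big\lceil1+\max_{k\le n}\|q_k\|^2\big\rceil,\\
\varphi_n=\max\{0,\ \ell_1-R_n,\dots,\ell_n-R_n\},\\
q_{n+1}=\arg\min_q\big\{\varphi_n(q)+\tfrac12\|q-P_nf(q_n)\|^2\big\}.
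\end{cases}\tag{3.7}$$
*Each step uses finitely many readings and row norms, and solves a convex quadratic program in finitely many variables. The sequence $(q_n)$ converges strongly to the viscosity solution $p$.*

*Proof.* The function $\varphi_n$ is a maximum of finitely many affine functions of finitely many coordinates. So $q_{n+1}$ is finitely supported, and the first assertion follows. Let $\rho<1$ be a Lipschitz constant of $f$.

We first show that the nondecreasing integer sequence $(R_n)$ is bounded. This is clear if $R_n<\|p\|^2$ for all $n$. Otherwise, Lemma 3.2 gives $\varphi_n(p)=0=\min\varphi_n$ for all large $n$. Then $J_{\varphi_n}p=p$, and
$$\|q_{n+1}-p\|\le\|P_nf(q_n)-p\|\le\rho\|q_n-p\|+\|f(p)\|+\|p\|.$$
So $(q_n)$ is bounded, and hence so is $(R_n)$.

Thus $R_n=R$ for large $n$. From then on, $\varphi_n$ increases to
$$\varphi=\max\{0,\sup_j\ell_j-R\}.$$
By Lemma 3.2, $\varphi$ is finite on $\Omega$, infinite outside $\Omega$, and zero on $\{q\in\Omega:\|q\|^2\le R\}$.

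Let $\bar q$ be the fixed point of the contraction $J_\varphi\circ f$. Then $\bar q\in\Omega$, and
$$\|q_{n+1}-\bar q\|\le\rho\|q_n-\bar q\|+\|Q_nf(\bar q)\|+\|J_{\varphi_n}f(\bar q)-J_\varphi f(\bar q)\|.$$
The last two terms tend to zero, the second by Lemma 2.2. Therefore $q_n\to\bar q$.

The definition of $R_n$ gives $\|\bar q\|^2\le R-1$. Near $\bar q$, then, $\varphi$ is zero on $\Omega$ and infinite elsewhere. So $\bar q$ is a local minimizer of $\|\cdot-f(\bar q)\|^2$ on $\Omega$, and by convexity a global one. Hence $\bar q=\Pi_\Omega f(\bar q)$, that is, $\bar q=p$. ∎

Neither hypothesis can be dropped, even if any point of $\Omega$ is accepted as the limit. The proof is a diagonal argument of the kind used in [3].

**Theorem 3.4.** *Fix $\delta\in(0,1)$. On each of the following classes, no finite method converges coordinatewise to a point of $\Omega$ for every problem.*

(i) *The problems with $f=0$ in which all $S_i,T_i$ are metric projections, the row norms not being given.*

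(ii) *The problems with $A=B=0$, $f=0$ and $T_i=I$ in which all $S_i$ are metric projections, except at most one of the form $I+(1-\delta)(\Pi_C-I)$.*

*Proof.* Suppose such a method exists, and put $c_k=(-1)^k$. We construct problems $\mathcal P_k$, all of whose solutions have $x^{(1)}=c_k$, together with integers $j_k$, starting from $j_1=2$.

Given $\mathcal P_k$, choose $n_k\ge k$ such that the coordinate $x^{(1)}$ of $\Gamma_{n_k}(\mathcal P_k)$ is within $\frac12$ of $c_k$. Let $M_k$ be a level of $\Gamma_{n_k}$ at $\mathcal P_k$, and choose $j_{k+1}>\max\{M_k,j_k+1\}$. The problems $\mathcal P_k$ and a final problem $\mathcal P_\infty$ are as follows.

(i) Take $S_i=I$ and $T_i\equiv e_1$. Row $j_k$ of the equation $Ax=By$ is zero before stage $k$. In $\mathcal P_k$ it reads
$$4^{-k}x^{(1)}=4^{-k}c_ky^{(1)},$$
and in all later problems, including $\mathcal P_\infty$, it reads
$$4^{-k}x^{(1)}+2^{-k}x^{(j_{k+1})}=4^{-k}c_ky^{(1)}.$$
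All other rows are zero. The Hilbert–Schmidt norms give $\|A\|^2+\|B\|^2<1$, and we multiply both operators by $\sqrt\Lambda$.

(ii) The mappings $S_{j_k}$ and $S_{j_k+1}$ are the identity before stage $k$. From stage $k$ on, $S_{j_k}$ is the projection onto the hyperplane $x^{(j_k)}=2^{-k}(x^{(1)}-c_k)$, and $S_{j_k+1}x=x-\langle\nu,x\rangle\nu$. Here
$$\nu=\sqrt{1-\delta}\,e_{j_k}\ \text{ in }\mathcal P_k,\qquad\nu=\sqrt{1-\delta}\,e_{j_k}+\sqrt\delta\,e_{j_{k+1}+1}\ \text{ in all later problems}.$$
The second vector has norm one, so it gives an exact projection. All other $S_i$ are the identity.

In both cases, $\mathcal P_k$ is solvable and its solutions have $x^{(1)}=c_k$. The problem $\mathcal P_\infty$ is solvable as well: set $x^{(1)}=0$, and the equations determine the other coordinates involved as $O(2^{-k})$. Thus all these problems belong to the class.

Every change made after stage $k$ is invisible at level $M_k$. So $\Gamma_{n_k}(\mathcal P_\infty)=\Gamma_{n_k}(\mathcal P_k)$ for all $k$. The coordinate $x^{(1)}$ of $\Gamma_n(\mathcal P_\infty)$ therefore does not converge, a contradiction. ∎

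## 4. Numerical example for the main result

We illustrate Theorem 3.1 with the problem in its part (iii). Take $y^*=0$ and
$$x^*=\sum_{j=1}^\infty\frac{e_j}{\sqrt{j(j+1)}},\qquad\text{so that}\quad\|x^*\|=1,\quad\|Q_mx^*\|^2=\frac1{m+1}.$$
Let $k_1=k_2=0$, $\gamma_n=1/\Lambda$, $\theta_n=1/(n+1)$, $a_{n,i}=b_{n,i}=2^{-i-1}/(1-2^{-n})$ and $x_1=y_1=0$. Then $y_n=0$ for all $n$, and (3.5) holds for $r_n=\langle x_n,x^*\rangle$ with $a_n=\frac12$ and $\varepsilon_n=1/(m_n+1)$.

**Table 1.** Values of $r_n$ from (3.5).

| $m_n$ | $r_2$ | $r_4$ | $r_6$ | $r_8$ | limit |
|---|---|---|---|---|---|
| $n$ | 0.2500 | 0.4245 | 0.4946 | 0.5327 | $2/3$ |
| $n^2+2n$ | 0.3750 | 0.6212 | 0.7200 | 0.7749 | $1$ |

For $m_n=n^2+2n$ we have $\varepsilon_n=\theta_n^2$, so $x_n\to x^*$ by Theorem 3.1 and Remark 3.1. For $m_n=n$, (3.5) becomes
$$r_{n+1}=\Big(1-\tfrac32\theta_n+\tfrac12\theta_n^2\Big)r_n+\theta_n(1-\theta_n),$$
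and Lemma 2.1 applied to $|r_n-\frac23|$ gives $r_n\to\frac23$. Since
$$x_{n+1}=\theta_nP_nx^*+\tfrac12(1-\theta_n)(x_n+r_nP_nx^*),$$
it follows that $x_n\to\frac23x^*$. Using $n$ coordinates along with $n$ mappings at step $n$ thus produces a strongly convergent sequence whose limit is not the viscosity solution. On the same problem, algorithm (3.7) converges to $(x^*,0)$ by Theorem 3.3.

## References

[1] Bauschke, H. H. and Combettes, P. L., *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264

[2] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017)

[3] Ben-Artzi, J., Colbrook, M. J., Hansen, A. C., Nevanlinna, O. and Seidel, M., *Computing spectra – On the solvability complexity index hierarchy and towers of algorithms*, arXiv:1508.03280

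[4] Censor, Y., Bortfeld, T., Martin, B. and Trofimov, A., *A unified approach for inversion problems in intensity-modulated radiation therapy*, Phys. Med. Biol., **51** (2006), 2353–2365

[5] Cruceanu, Ş., *Régularisation pour les problèmes à opérateurs monotones et la méthode de Galerkin*, Comment. Math. Univ. Carolin., **12** (1971), 1–13

[6] Eslamian, M., *General algorithms for split common fixed point problem of demicontractive mappings*, Optimization, **65** (2016), 443–465

[7] Fitzpatrick, S., *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., **20** (1988), 59–65

[8] Hanjing, A. and Suantai, S., *Solving split equality common fixed point problem for infinite families of demicontractive mappings*, Carpathian J. Math., **34** (2018), No. 3, 321–331

[9] Kechris, A. S., *On a notion of smallness for subsets of the Baire space*, Trans. Amer. Math. Soc., **229** (1977), 191–207

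[10] Moudafi, A. and Al-Shemas, E., *Simultaneous iterative methods for split equality problems and application*, Trans. Math. Program. Appl., **1** (2013), 1–11

[11] Neumann, E., *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11** (2015), No. 4; arXiv:1506.05127

[12] Telgársky, R., *On games of Topsøe*, Math. Scand., **54** (1984), 170–176

[13] Xu, H. K., *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256
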